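# Sum factorization for dual-compatible T-splines and LR B-splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum factorization relies on basis functions that share their univariate factors, and locally refined splines need not do so. We show that dual-compatible B-splines with a common point split into boundedly many families, each having a common knot vector in one direction. The bound depends on the dimension $d$, but not on the spline order $p$ or on the mesh. This covers the usual analysis-suitable T-splines and, as we prove, all locally linearly independent LR B-splines with simple interior knots. For dual-compatible systems in fixed dimension, Bézier extraction and matrix-free application then cost $O(p^{d+1})$ instead of $O(p^{2d})$ per element, and the complexity bounds of localized sum factorization carry over. On an arbitrary box mesh, the Gauss quadrature matrix can be assembled with $O(p^{d+1}V\log^dV)$ exact arithmetic operations, where $V$ is the number of vertices counted with knot multiplicities.

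## 1. Introduction

Isogeometric Analysis [14] discretizes partial differential equations with the splines used in geometric design. For local refinement, tensor-product bases are often replaced by T-splines or LR B-splines. Each of these functions is still a product of univariate B-splines, but it carries its own knot vectors.

Such systems are usually handled by Bézier extraction [18]. If the extraction operators are treated as dense matrices, assembling costs $p^{3d}$ operations per element and a matrix-free application costs $p^{2d}$, where $p$ is the order and $d$ the dimension. Much lower costs are known for tensor-product bases.

*Sum factorization* on single elements has order $p^{2d+1}$ per unknown, as shown by Antolín, Buffa, Calabrò, Martinelli, and Sangalli [2]. Bressan and Takacs [7] obtained $p^{d+2}$ by working globally or on macro-elements. Their localized method requires that, on each box, the functions are members of a tensor-product generating system with small overlap. They name T-splines and LR B-splines among its applications, but estimate its parameters for hierarchical and multipatch bases. For truncated hierarchical B-splines they use a change of basis, which raises the cost to $p^{2d}$.

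*Weighted quadrature*, due to Calabrò, Sangalli, and Tani [9], reaches $p^{d+1}$ by changing the quadrature rule. This order has also been obtained for hierarchical B-splines on admissible meshes, where every level is a tensor product [11, 16]. Sheng, Wei, and Chen [19] treat bicubic unstructured splines, but leave T-junctions aside. We are not aware of comparable bounds for general T-splines or LR B-splines.

In this article, we ask how much product structure is left in such a system. We consider *dual-compatible* systems [4], in which any two overlapping functions have matching knots in some direction. That direction depends on the pair, and it can happen that no order of the directions is suitable for the whole system. Our main result, Theorem 2, is that the functions at a point split into a $p$-independent number of families, each of which has a suitable first direction. We draw three consequences for dual-compatible systems in fixed dimension.

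- On every mesh, Bézier extraction and matrix-free application cost $O(p^{d+1})$ per element (Corollary 6).
- The bounds of [7], such as $O(R\,p^{d+2}N)$ for $N$ unknowns and repetition ratio $R$, remain true if the local tensor-product bases only *span* the given functions (Theorem 8). Under a dyadic grading assumption, $R$ is bounded (Lemma 9).
- On every mesh, the Gauss quadrature matrix can be computed with $O(p^{d+1}V\log^dV)$ exact arithmetic operations, where $V$ counts vertices with knot multiplicities (Theorem 10).

The remaining sections are arranged as follows. Section 2 describes the discretizations. Section 3 contains the splitting theorem and the basic algorithm. The localized method is analyzed in Section 4 and the method for arbitrary meshes in Section 5. Section 6 discusses the set-up costs, and Section 7 concludes.

## 2. Bilinear forms and their discretization

Let $p\ge2$. A *local knot vector* is a non-decreasing sequence $\sigma=(t_0,\dots,t_p)$ in $[0,1]$ with $t_0<t_p$. It defines a B-spline $B_\sigma$ of order $p$ on the interval $[t_0,t_p)$. For a piecewise polynomial $f$, let $f_t^-$ and $f_t^+$ be its polynomial pieces to the left and to the right of $t$. The *jump* is the polynomial $J_tf:=f_t^+-f_t^-$. If $t$ has multiplicity $m\ge1$ in $\sigma$, then
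$$
0\ne J_tB_\sigma\in\operatorname{span}\{(x-t)^{p-j}:1\le j\le m\}.\tag{1}
$$

Let $\Phi$ be a set of $N$ functions $\phi=\phi_1\otimes\dots\otimes\phi_d$ with $\phi_\delta=B_{\sigma_\delta(\phi)}$. The *support* $Q_\phi$ is the product of the corresponding half-open intervals. A *mesh* is a finite partition of $[0,1)^d$ into half-open boxes, called elements, on which all $\phi\in\Phi$ are polynomials.

After quadrature with nodes $\mathbb X$ and weights $\omega$, a Galerkin matrix is a sum of a fixed number of matrices of the form
$$
\mathtt A_{\phi\psi}=\sum_{\mathbf x\in\mathbb X}\omega(\mathbf x)\,\mathcal F(\mathbf x)\,\partial^\theta\phi(\mathbf x)\,\partial^\eta\psi(\mathbf x),\qquad\phi,\psi\in\Phi.
$$
As in [7], we count arithmetic operations and take the values of $\mathcal F$ as given. We write $\mathfrak C$ for the cost of assembling $\mathtt A$ and $\mathfrak C_{app}$ for that of applying it. Unless stated otherwise, the constants in $\lesssim$ and $\eqsim$ may depend on $d$, but not on $p$, $\Phi$ or the mesh.

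A *window* of a sequence is a string of consecutive entries. Two local knot vectors are *compatible* if they are windows of one non-decreasing sequence. Our assumption is the following, cf. [4, Section 7].

- *Dual compatibility:* for all $\phi\ne\psi$ in $\Phi$ with $Q_\phi\cap Q_\psi\ne\emptyset$, there is a direction $\delta$ in which $\sigma_\delta(\phi)$ and $\sigma_\delta(\psi)$ are different and compatible.

A point $c\in[t_0,t_p)$ cuts $\sigma$ into two words. The *left half* lists the knots $\le c$ in decreasing order, and the *right half* lists the knots $>c$ in increasing order. Two words are *comparable* if one is a prefix of the other. Two local knot vectors cut at the same point are compatible if and only if their left halves are comparable and their right halves are comparable.

**Example 1** (T-splines). Bivariate analysis-suitable T-splines of any degree are dual-compatible [3, 4]. So are the trivariate ones of [15] and the strongly dual-compatible ones of [12] in any dimension. In [12], the condition above is called weak dual compatibility.

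**Example 2** (LR B-splines). An LR system [10] arises from a tensor-product basis over open knot vectors. One repeatedly replaces a function by the two B-splines obtained by inserting one knot in the interior of its support. The system is *locally linearly independent* if, on every element, the functions that do not vanish there are linearly independent. See [6, 17] for characterizations and refinement strategies. The next proposition places these systems in our class.

**Proposition 1.** *Let $\Phi$ be a locally linearly independent LR system in whose local knot vectors all knots in $(0,1)$ are simple. Then $\Phi$ is dual-compatible.*

*Proof.* Let $\mathbb P$ be the univariate polynomials of degree less than $p$. Define the de Boor–Fix functional $\lambda_\sigma$ on $\mathbb P$ by
$$
\lambda_\sigma\big((y-\cdot)^{p-1}\big)=(y-t_1)\cdots(y-t_{p-1})\quad\text{for all }y.\tag{2}
$$
By Marsden's identity, it has the value $1$ on every non-zero piece of $B_\sigma$. Differentiation in $y$ shows that its kernel is spanned by the $p-1$ independent powers $(x-t)^{p-j}$, where $t$ occurs at least $j\geq1$ times among $t_1,\dots,t_{p-1}$. For $t\in(0,1)$ only $j=1$ occurs, and by (1) that power is a multiple of the difference of two pieces. So $\mathbb P$ is spanned by the non-zero pieces and by the *boundary powers*, those with $t\in\{0,1\}$.

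Expanding $q\in\mathbb P^{\otimes d}$ in the initial basis and substituting the knot insertion formulas gives $q=\sum_\phi\mu_\phi(q)\phi$. We claim that
$$
\mu_\phi=\lambda_{\sigma_1(\phi)}\otimes\dots\otimes\lambda_{\sigma_d(\phi)};
$$
for $d=2$, compare the polynomial reproduction result in [17]. It suffices to test products $q$ of the spanning polynomials. If all factors are pieces, then $q=\phi$ on some element, and both sides equal $1$ by local linear independence. If one factor is a boundary power $(x_\delta-t)^{p-j}$, then $t$ has multiplicity greater than $j$ in $\sigma_\delta(\phi)$. The initial expansion of $q$ contains only B-splines in which this multiplicity is at most $j$, and knot insertion does not increase it. So both sides vanish, and the claim follows.

Fix an element. The functions that do not vanish on it form a basis of $\mathbb P^{\otimes d}$, so there are $p^d$ of them. Let $b_{\phi,\delta},l_{\phi,\delta}\in\mathbb R^p$ represent the piece of $\phi_\delta$ and the functional $\lambda_{\sigma_\delta(\phi)}$. The claim gives
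$$
\sum_\phi\bigotimes_{\delta=1}^d b_{\phi,\delta}\,l_{\phi,\delta}^\top=I.
$$
Transposing the factors with $\delta$ in any set $S$ leaves the right-hand side unchanged. Moreover, a decomposition $I=\sum_{i=1}^nv_iw_i^\top$ of the $n\times n$ identity forces $w_i^\top v_j=0$ for $i\ne j$. Hence, for $\phi\ne\psi$,
$$
\prod_{\delta\notin S}l_{\phi,\delta}^\top b_{\psi,\delta}\ \prod_{\delta\in S}l_{\psi,\delta}^\top b_{\phi,\delta}=0\qquad\text{for all }S\subseteq\{1,\dots,d\}.
$$
Thus there is a direction in which both $l_{\phi,\delta}^\top b_{\psi,\delta}$ and $l_{\psi,\delta}^\top b_{\phi,\delta}$ vanish. One direction has this property throughout $Q_\phi\cap Q_\psi$. Otherwise we could choose in each direction a coordinate at which it fails, and the element containing the resulting point would give a contradiction.

Let $\sigma,\tau$ be the two local knot vectors in this direction and $[\alpha,\beta)$ their common interval. They differ, since $\lambda_\sigma$ does not annihilate the pieces of $B_\sigma$. Let $t\in[\alpha,\beta]\cap(0,1)$ be a knot of $\tau$ that is not an end of $\sigma$. The two pieces of $B_\tau$ next to $t$ are zero or lie over $[\alpha,\beta)$. So $\lambda_\sigma(J_tB_\tau)=0$, and $t$ is a knot of $\sigma$ by (1) and (2). By symmetry, $\sigma$ and $\tau$ have the same knots in $[\alpha,\beta]\cap(0,1)$.

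Cut both at a point of $(\alpha,\beta)$. The left halves begin with the common knots. After that, one of them ends if $\alpha>0$, and both continue with zeros if $\alpha=0$. So they are comparable. The same holds for the right halves. ∎

## 3. Sum factorization

### 3.1. Prerequisites and formulation of the algorithm

In a tensor-product basis, the functions at a point have only $p$ different factors per direction. Dual compatibility does not imply this in any direction.

**Example 3** (No common first direction). Let $d=2$, $s=\lfloor p/2\rfloor$ and $0<\varepsilon<1/(2p)$. Up to an affine change of variables, define $\phi_{ij}$ for $1\le i,j\le p$ as follows.

- Its first knot vector is $(\ell-\frac12)_{\ell=1-i}^{p+1-i}$, where the knots with $\ell\le-s$ are shifted by $j\varepsilon$.
- Its second knot vector is $(\ell-\frac12)_{\ell=1-j}^{p+1-j}$, where all knots are shifted by $i\varepsilon$ if $i\le s$.

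Take two different functions $\phi_{ij}$ and $\phi_{i'j'}$. If $j\ne j'$ and either $i=i'$ or $i,i'>s$, their second knot vectors are different and compatible. In all other cases, their first knot vectors are. All supports contain the origin, and there are at least $p^2/2$ different factors in each direction. So a tensor-product generating system containing these $p^2$ functions has at least $p^4/4$ members.

The example becomes harmless once it is split into the parts $i\le s$ and $i>s$. A splitting of this kind always exists.

**Theorem 2.** *Let $\Phi$ be dual-compatible, and let all supports contain a point $\mathbf c$. Then $\Phi$ is the disjoint union of at most*
$$
\kappa_d:=9\,d^3\,4^{d-1}
$$
*families with the following property. For each family there is a direction in which all its local knot vectors are windows of one knot vector.*

The proof uses a statement on words. It is a case of the piercing theorem for $d$-intervals of Gyárfás and Lehel [13], with a bound of the order found by Alon [1]. To obtain an algorithm, we prove it by iterative reweighting as in [8].

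**Proposition 3.** *Let each member $\phi$ of a set $X$ of size $n$ carry words $w_1(\phi),\dots,w_d(\phi)$. Assume that any two members have comparable words in some direction. Then there are sets $Y_1,\dots,Y_d$ of at most $3d$ words each such that, for every $\phi$, some $w_\delta(\phi)$ is a prefix of a word in $Y_\delta$. Each word in $Y_\delta$ is a prefix of some $w_\delta(\psi)$.*

*Proof.* Let $C_\delta(\psi)$ be the set of all $\phi$ for which $w_\delta(\phi)$ is a prefix of $w_\delta(\psi)$. For any positive weights $\rho$ on $X$, the assumption gives
$$
\sum_{\psi\in X}\rho(\psi)\sum_{\delta=1}^d\rho(C_\delta(\psi))\ge\tfrac12\rho(X)^2.
$$
So some $C_\delta(\psi)$ has weight at least $\rho(X)/(2d)$.

Start with unit weights and perform $\nu=\lceil40\,d\log_2(2n)\rceil$ rounds. In each round, choose such a set $C_\delta(\psi)$, record $w_\delta(\psi)$ in direction $\delta$, and halve the weights on this set. Each round multiplies the total weight by at most $1-1/(4d)$. If the weight of $\phi$ is halved $j$ times, then $2^{-j}\le n\,e^{-\nu/(4d)}$, and therefore
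$$
j\ge\frac{\nu}{4d\ln2}-\log_2n\ge\frac{\nu}{3d}.\tag{3}
$$

Let $\nu_\delta$ be the number of records in direction $\delta$. If $\nu_\delta>0$, call a word *heavy* in that direction if it is a prefix of at least $\nu_\delta/(3d)$ of these records. By (3) and $\sum_\delta\nu_\delta=\nu$, every $\phi$ has a heavy word. Let $Y_\delta$ consist of the maximal heavy words. They are pairwise incomparable, so no record extends two of them. Hence $\#Y_\delta\le3d$. ∎

*Proof of Theorem 2.* Cut all local knot vectors at $\mathbf c$. Choose in each direction either the left or the right halves. By dual compatibility, Proposition 3 applies to each of the $2^d$ choices. Let $Y_\delta^-$ and $Y_\delta^+$ collect the words obtained in direction $\delta$ from left and from right halves, respectively. Each has at most $3d\,2^{d-1}$ elements. Call a half *covered* if it is a prefix of a word in the corresponding set.

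Every $\phi$ has a direction in which both halves are covered. Otherwise, choosing an uncovered half of $\phi$ in each direction would contradict Proposition 3 for that choice.

Assign to $\phi$ such a direction $\delta$ and covering words $y^\pm\in Y_\delta^\pm$. There are at most $d\,(3d\,2^{d-1})^2=\kappa_d$ triples $(\delta,y^-,y^+)$. For all $\phi$ with the same triple, $\sigma_\delta(\phi)$ is a window of the sequence formed by $y^-$ in reverse order followed by $y^+$. ∎

A *factorization tree* for $\Phi$ is a rooted tree whose edges are labeled by pairs $(\delta,f)$ of a direction and a univariate B-spline, such that:

- The leaves correspond to the functions $\phi\in\Phi$. The path to $\phi$ carries the labels $(1,\phi_1),\dots,(d,\phi_d)$ in some order.
- The edges leaving a node form at most $\kappa_d$ *bundles*. A bundle has one direction and at most $p$ edges, whose local knot vectors are distinct windows of one knot vector.

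For a node $a$, let $D_a$ be the set of directions on the path to $a$.

**Corollary 4.** *A dual-compatible system whose supports have a common point has a factorization tree.*

*Proof.* Each family of Theorem 2 gives one bundle at the root, since at most $p$ windows of a knot vector contain $c_\delta$ in their interval. Two functions with the same factor in direction $\delta$ have different and compatible knot vectors in another direction. After removing the common factor, the functions belonging to one edge are thus dual-compatible in $d-1$ variables. We conclude by induction. ∎

Suppose that a vector $\mathbf b_\delta(f)\in\mathbb R^{n_\delta}$ is given for each label. It may hold the values of $f$ or of a derivative at quadrature nodes, or the coefficients of $f$ in another basis. Let $T$ be the matrix with the columns $\mathbf b_1(\phi_1)\otimes\dots\otimes\mathbf b_d(\phi_d)$. Called at the root, the following procedure computes $T^\top\mathbf v$.

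**Algorithm 1.** Sum factorization along a tree

```
procedure Contract(a, v)      ▷ v has one index for each δ not in D_a
    if a is a leaf φ then
        output v as the entry for φ
    for all edges from a to a', with label (δ, f), do
        v' ← contraction of v with b_δ(f) over the index δ
        Contract(a', v')
```

The product with $T$ is computed from the leaves to the root. Each node sums the tensor products of the arrays of its children with the vectors $\mathbf b_\delta(f)$.

### 3.2. Complexity analysis

**Lemma 5.** *If $\Phi$ has a factorization tree, a product with $T$ or $T^\top$ costs*
$$
\lesssim p\prod_{\delta=1}^d\max\{n_\delta,p\}.
$$

*Proof.* At most $(\kappa_dp)^{\#D+1}$ edges leave the nodes with $D_a=D$. Each costs at most $2\prod_{\delta\notin D}n_\delta$ operations. We sum over the sets $D$. ∎

### 3.3. Matrix-free application

**Corollary 6.** *Let $\Phi$ be dual-compatible. On any mesh, the Bézier extraction operator of an element and its transpose can be applied with $\lesssim p^{d+1}$ operations. If the mesh has $E$ elements, each carrying a tensor-product rule with $\lesssim p$ nodes per direction, then $\mathfrak C_{app}\lesssim p^{d+1}E$.*

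*Proof.* The functions that do not vanish on an element have a common point. For the first claim, use Lemma 5 with Bernstein coefficients. For the second, write the element matrix as $T_\theta^\top\operatorname{diag}(\omega\mathcal F)\,T_\eta$, where $T_\theta$ and $T_\eta$ hold the derivatives at the nodes. ∎

## 4. Localized sum factorization

### 4.1. Prerequisites and complexity analysis

Let $\mathcal P$ be a partition of $[0,1)^d$ into half-open boxes. For a box $\mathcal D$, let $\Phi_{\mathcal D}$ be the functions whose supports meet it. In each direction, form the open knot vector on $\mathcal D$ whose interior knots are those of $\Phi_{\mathcal D}$, each with its largest multiplicity. This defines a tensor-product B-spline basis $\Psi_{\mathcal D}$ of size $N_{\mathcal D}=\prod_\delta N_{\mathcal D,\delta}$. As in [7], the *repetition ratio* is
$$
R:=\frac1N\sum_{\mathcal D\in\mathcal P}N_{\mathcal D}.
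$$
In contrast to [7], the restrictions of $\Phi_{\mathcal D}$ to $\mathcal D$ need not belong to $\Psi_{\mathcal D}$. They only lie in its span. We call $\mathcal D$ a *macro-element* if $N_{\mathcal D,\delta}<2p$ for all $\delta$.

**Lemma 7.** *Every box $\mathcal D$ can be cut into at most $N_{\mathcal D}/p^d$ macro-elements. For a macro-element, there are at most $2^d$ points such that every support meeting it contains one of them.*

*Proof.* In direction $\delta$, cut at every $p$-th of the $N_{\mathcal D,\delta}-p$ interior knots. This gives at most $N_{\mathcal D,\delta}/p$ intervals with fewer than $p$ interior knots each.

On a macro-element, the $p+1$ knots of a factor cannot all be interior. So its interval contains the first or the last knot span. It suffices to take one point in each corner cell. ∎

We cut all boxes in this way. On each macro-element we use a tensor-product rule with $\lesssim kp$ nodes per direction, where $1\le k\le p$. Gauss quadrature on the knot spans corresponds to $k=p$. Let $\mathtt A_{\mathcal D}$ be the resulting matrix for $\Psi_{\mathcal D}$, and let $T_{\mathcal D}$ hold the coefficients of $\Phi_{\mathcal D}$ in this basis. Then
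$$
\mathtt A=\sum_{\mathcal D}T_{\mathcal D}^\top\,\mathtt A_{\mathcal D}\,T_{\mathcal D}.\tag{4}
$$
For weighted quadrature, where $k\eqsim1$, we take (4) as the definition of $\mathtt A$.

**Theorem 8.** *If $\Phi$ is dual-compatible, the matrix (4) can be assembled and applied with*
$$
\mathfrak C\lesssim R\,k\,p^{d+1}N\qquad\text{and}\qquad\mathfrak C_{app}\lesssim R\,k^d\,p\,N.
$$

*Proof.* We use the following bounds from [7, Sections 3 and 6]. For a tensor-product B-spline basis with $N_\delta$ functions and $\#\mathbb X_\delta$ nodes in direction $\delta$, assembling and application cost
$$
\lesssim p^2\,\#\mathbb X_d\prod_{\delta<d}\max\{\#\mathbb X_\delta,pN_\delta\}\qquad\text{and}\qquad\lesssim p\prod_{\delta=1}^d\max\{\#\mathbb X_\delta,N_\delta\}.
$$
For $\mathtt A_{\mathcal D}$, these bounds are $kp^{2d+1}$ and $k^dp^{d+1}$.

By Lemma 7 and Corollary 4, $\Phi_{\mathcal D}$ splits into at most $2^d$ systems with factorization trees. In particular, $\#\Phi_{\mathcal D}\lesssim p^d$. By Lemma 5, a product with $T_{\mathcal D}$ or its transpose costs $\lesssim p^{d+1}$. Forming one term of (4) takes $\lesssim p^d$ such products, first on columns and then on rows. Applying it takes two. Finally, there are at most $RN/p^d$ macro-elements. ∎

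*Remark 1.* With dense matrices $T_{\mathcal D}$, the change of basis would cost $Rp^{2d}N$ for assembling and $Rp^dN$ for an application. The trees reduce this to $Rp^{d+1}N$ and $RpN$. They multiply only by knot insertion coefficients, which are non-negative.

### 4.2. Localized sum factorization on graded meshes

**Lemma 9.** *Assume that all knots in $(0,1)$ are simple and that every point of $[0,1)^d$ lies in at least $p^d$ supports. Assume further that there are $\gamma\ge1$ and sizes $h_\phi\in\{1,\frac12,\frac14,\dots\}$ such that*

- *the knots of $\phi$ are multiples of $h_\phi$, and the sides of $Q_\phi$ are at most $\gamma ph_\phi$;*
- *$h_\phi\le\gamma h_\psi$ whenever $\overline{Q_\phi}\cap\overline{Q_\psi}\ne\emptyset$.*

*Then there is a partition for which $R$ is bounded in terms of $d$ and $\gamma$.*

*Proof.* Here the constants may depend on $\gamma$. Let $\mathcal P$ consist of the maximal dyadic cubes $\mathcal D$ whose side $s$ satisfies $s\le ph_\phi$ for all $\phi\in\Phi_{\mathcal D}$. These are macro-elements, so it suffices to show $p^d\,\#\mathcal P\lesssim N$. This is clear if $\#\mathcal P=1$.

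Otherwise, the parent of $\mathcal D\in\mathcal P$ meets a support with $h_\phi\ge s/p$ and one with $h_\psi<2s/p$. The closed parent is connected and covered by closed supports. Along a chain of them from $\phi$ to $\psi$, we find a function $\chi$ with $s/p\le h_\chi<2\gamma s/p$. Charge $\mathcal D$ to $p^d$ functions whose supports contain a fixed point of $Q_\chi$.

A function $\phi$ is charged only by disjoint cubes of side $\eqsim ph_\phi$ at distance $\lesssim ph_\phi$ from $Q_\phi$. There are $\lesssim1$ such cubes. ∎

**Example 4** (Graded dual-compatible systems). Under the assumptions of Lemma 9 with fixed $\gamma$, Gauss quadrature gives $\mathfrak C\lesssim p^{d+2}N$ and $\mathfrak C_{app}\lesssim p^{d+1}N$. A rule with $k\eqsim1$ gives $\mathfrak C\lesssim p^{d+1}N$ and $\mathfrak C_{app}\lesssim pN$. These are the four tensor-product bounds of [7].

## 5. Global sum factorization on arbitrary meshes

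Without grading, we have no bound on $R$. We now avoid local tensor-product bases and work with jumps at the mesh vertices. In one variable, this is related to computing inner products of B-splines from truncated powers, cf. [5].

Let $\mathcal V$ be the set of corners of the elements. For $u\in\mathcal V$, let $m_\delta(u)$ be the largest multiplicity of $u_\delta$ in $\sigma_\delta(\phi)$ over all $\phi$ with $u\in\overline{Q_\phi}$, or $1$ if there is no such knot. Set
$$
V:=\sum_{u\in\mathcal V}\prod_{\delta=1}^dm_\delta(u),\qquad\Lambda:=\min\{\log^dV,\ p^{d-1}\}.
$$
If the interior knots are simple, each interior vertex counts once. For a tensor-product basis over open knot vectors and its Bézier mesh, $V=\prod_\delta(N_\delta+p)\le2^dN$.

**Theorem 10.** *Let $d\ge2$ and let $\Phi$ be dual-compatible. Take any mesh and, on each element, a tensor-product rule with $\lesssim p$ interior nodes per direction. Then $\mathtt A$ can be assembled in exact arithmetic with*
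$$
\mathfrak C\lesssim\Lambda\,p^{d+1}\,V.
$$
*In particular, $\mathfrak C\lesssim p^4V$ for $d=2$.*

### 5.1. Prerequisites

For $Q_\phi\cap Q_\psi\ne\emptyset$, let $G_\delta$ be the set of knots of $\phi_\delta$ or $\psi_\delta$ in the closure of their common interval. Let $G(\phi,\psi):=G_1\times\dots\times G_d$.

**Lemma 11.** *We have $G(\phi,\psi)\subseteq\mathcal V$.*

*Proof.* Let $u\in G(\phi,\psi)$. Choose an open orthant at $u$ that lies in $Q_\phi\cap Q_\psi$ near $u$. Near $u$, it lies in one element. By (1), $\phi$ or $\psi$ changes its polynomial piece across each face of the orthant. So the element crosses none of these faces, and $u$ is one of its corners. ∎

Next we build one tree for all of $\Phi$, grouping the supports as in an interval tree. In each direction, arrange the distinct knot values in a balanced binary search tree. Let $c_\delta(\phi)$ be the value in the interval of $\phi_\delta$ that is closest to the root. The functions with the same $\mathbf c(\phi)$ have a common point and hence a factorization tree. We identify the roots of all these factorization trees.

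For a node $a$ and $\delta\in D_a$, let $I^a_\delta$ be the interval of the factor in direction $\delta$ on the path to $a$. We call $a$ *active* at a vertex $u$ if $u\in\overline{Q_\phi}$ for some leaf $\phi$ below $a$ or equal to $a$.

**Lemma 12.** *Let $u\in\mathcal V$ and $S\subseteq D\subseteq\{1,\dots,d\}$. Consider the nodes $a$ active at $u$ such that $D_a=D$ and $u_\delta$ is an end of $I^a_\delta$ for all $\delta\in S$. Their number is*
$$
\lesssim\Lambda\;p^{\#(D\setminus S)}\prod_{\delta\in S}m_\delta(u).
$$
*For $D=\{1,\dots,d\}$, the factor $\Lambda$ can be omitted.*

*Proof.* In a bundle, the windows that begin with $u_\delta$ contain it with different multiplicities. For edges to active nodes, these multiplicities are at most $m_\delta(u)$. The same holds for the windows that end with $u_\delta$. So a bundle offers at most $2m_\delta(u)$ choices if $\delta\in S$, and at most $p$ otherwise. Within one factorization tree, the bound therefore holds without $\Lambda$.

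Every support whose closure contains $u$ contains one of $2^d$ points close to $u$. Applying the previous bound to auxiliary trees at these points proves the claim for leaves. Every active node has an active leaf, so the general bound holds with $p^{d-\#D}$ in place of $\Lambda$. This is at most $p^{d-1}$ unless $D=\emptyset$, in which case there is only one node.

Finally, let $\mathbf x\in Q_\phi$, and let $t$ be the largest knot value with $t\le x_\delta$. Then $t$ lies in the interval of $\phi_\delta$, so $c_\delta(\phi)$ lies on the search path to $t$. By Lemma 11, there are at most $V$ knot values per direction. Thus only $\lesssim\log^dV$ of the factorization trees have a leaf active at $u$. ∎

### 5.2. The algorithm and its complexity

*Proof of Theorem 10.* We first take $\theta=\eta=0$.

*Step 1: moving the quadrature to the vertices.* Let $J_u:=J_{u_1}\otimes\dots\otimes J_{u_d}$ be the alternating sum of the $2^d$ polynomial pieces at $u$. For an element $K$ and a polynomial $q$, we have $J_u(1_Kq)=\epsilon_{K,u}\,q$, where $\epsilon_{K,u}=\pm1$ at the corners of $K$ and $0$ elsewhere.

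Let $\mu_K(q)$ be the quadrature sum of $\mathcal Fq$ over $K$. Its values on the monomials of degree at most $2p-2$ in each variable cost $\lesssim p^{d+1}$ operations by ordinary sum factorization. We need functionals $M_u$ on these polynomials with
$$
\sum_u\epsilon_{K,u}M_u=\mu_K\qquad\text{for all }K.
$$
Different elements have different lower corners. Set $M_u=0$ at all other vertices, and process the elements by decreasing coordinate sum of the lower corner. Each equation then determines one new functional. The total cost is $\lesssim p^{d+1}V$, and linearity gives
$$
\mathtt A_{\phi\psi}=\sum_uM_u\big(J_u(\phi\psi)\big).\tag{5}
$$

*Step 2: absorbing the factors of $\phi$.* Let $a$ be a node on the path to $\phi$, and let $Q_\psi$ meet $Q_\phi$. Define $g^a=g_1^a\otimes\dots\otimes g_d^a$ by
$$
g^a_\delta=1_{I^a_\delta}\psi_\delta\quad(\delta\in D_a),\qquad g^a_\delta=\phi_\delta\psi_\delta\quad(\delta\notin D_a).
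$$
We construct functionals $M_u^a$, depending only on $a$ and $u$, such that for all these pairs
$$
\mathtt A_{\phi\psi}=\sum_uM_u^a(J_ug^a).\tag{6}
$$
At the root, this is (5).

The jump $J_ug^a$ vanishes unless $u\in G(\phi,\psi)$. In that case, $u$ is a vertex at which $a$ is active. By (1), the jump then lies in the span of the set $W_u^a$ of products $w_1\otimes\dots\otimes w_d$ with
$$
w_\delta\in\begin{cases}
\{x^j:0\le j\le2p-2\}&\text{if }\delta\notin D_a,\\
\{x^j:0\le j\le p-1\}&\text{if }\delta\in D_a\text{ and }u_\delta\text{ is an end of }I_\delta^a,\\
\{(x-u_\delta)^{p-j}:1\le j\le m_\delta(u)\}&\text{otherwise.}
\end{cases}
$$
So we store $M_u^a$ only at active vertices and only on $W_u^a$. We set it to zero at all other points, and on products that contain one of the remaining powers of $x-u_\delta$ in the third case. This does not affect (6). Summing Lemma 12 over the sets $S$ of directions in the second case gives
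$$
\sum_{a\text{ active at }u,\ D_a=D}\#W_u^a\;\lesssim\;\Lambda\,p^d\prod_{\delta\in D}m_\delta(u).\tag{7}
$$

Consider an edge from $a$ to $a'$ with label $(\delta,f)$. With $g:=g_\delta^{a'}$, we have $g^a_\delta=fg$ and
$$
J_t(fg)=f_t^-\,J_tg+(J_tf)\sum_{s\le t}J_sg.
$$
Write points as $(s,u')$ and products as $q\otimes r$, where the first entry belongs to direction $\delta$. Substituting this identity in (6) and exchanging the sums over $s$ and $t$, we see that (6) holds for $a'$ with
$$
M^{a'}_{(s,u')}(q\otimes r):=M^a_{(s,u')}(f_s^-q\otimes r)+\sum_{t\ge s}M^a_{(t,u')}\big((J_tf)\,q\otimes r\big).\tag{8}
$$

To evaluate (8), we first tabulate the numbers
$$
M_u^a\big((x-u_\delta)^{p-j}x^i\otimes r\big),\qquad1\le j\le m_\delta(u),\quad0\le i<p,
$$
for all stored $u$ and $r$. This is done once for each $a$ and $\delta\notin D_a$, and it costs $\lesssim p\,m_\delta(u)\,\#W^a_u$ at $u$.

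Then fix the edge, $u'$ and $r$. Visit, from right to left, the vertices $u=(s,u')$ at which $a'$ is active and $r$ is stored. They include all points that contribute to the sum over $t$ in (8). We keep the values of that sum for $q=1,x,\dots,x^{p-1}$. By (1) and the table, updating them at $u$ costs $\lesssim p\,m_\delta(u)$.

Each stored value of (8) now costs $\lesssim p$. Its first term is a combination of $p$ stored values of $M^a_u$ if $s$ is an end of $I_\delta^{a'}$, and of $p$ tabulated values otherwise. Since $m_\delta(u)\le p$, the edge costs $\lesssim p\,\#W_u^{a'}$ at $u$. By (7), the tables and the edges together cost $\lesssim\Lambda p^{d+1}V$.

*Step 3: absorbing the factors of $\psi$.* Now let $a=\phi$ be a leaf. Expand the jumps $J_tg_\delta^\phi$ in the polynomials $w$ used above. Let $Z_\delta$ be the set of pairs $z=(t,w)$ with a non-zero coefficient $e_\delta(z)$. These data depend only on $\phi_\delta$ and $\psi_\delta$. The two ends of $I_\delta^\phi$ contribute at most $p$ pairs each, and the knots of $\psi_\delta$ between them at most $p+1$ in total. Formula (6) becomes
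$$
\mathtt A_{\phi\psi}=\sum_{z_1\in Z_1}\cdots\sum_{z_d\in Z_d}e_1(z_1)\cdots e_d(z_d)\,M^\phi_{(t_1,\dots,t_d)}(w_1\otimes\dots\otimes w_d).
$$
We carry out the sums in the order given by the path to $\psi$. At a node $b$ on this path, the partial sum depends only on $\phi$, on $b$ and on the $z_\delta$ with $\delta\notin D_b$. Each partial sum is computed once, from those of the parent of $b$, with $\lesssim p$ operations.

It remains to count the partial sums. As in the count of non-zero entries in [7], we charge them to left ends. Given a partial sum, choose a $\psi$ for which it occurs. Define $u\in G(\phi,\psi)$ by $u_\delta=\min G_\delta$ for $\delta\in D_b$ and $u_\delta=t_\delta$ otherwise. Both $\phi$ and $b$ are active at $u$. The partial sum is determined by $u$, $\phi$, $b$ and the $w_\delta$ with $\delta\notin D_b$.

Fix $u$, and fix for each direction one of the four cases below. By Lemma 12, the number of choices is $\lesssim\Lambda$ times the product of the listed factors. The factor $\Lambda$ occurs only once, because $\phi$ is a leaf.

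| Case | Factor for $\phi$ | Factor for $b$ | Factor for $w_\delta$ |
|---|---|---|---|
| $\delta\in D_b$, $u_\delta$ is an end of $I^\phi_\delta$ | $m_\delta(u)$ | $p$ | $1$ |
| $\delta\in D_b$, $u_\delta$ is an end of $I^b_\delta$ | $p$ | $m_\delta(u)$ | $1$ |
| $\delta\notin D_b$, $u_\delta$ is an end of $I^\phi_\delta$ | $m_\delta(u)$ | $1$ | $p$ |
| $\delta\notin D_b$, otherwise | $p$ | $1$ | $m_\delta(u)$ |

Each row has the product $p\,m_\delta(u)$. So there are $\lesssim\Lambda p^dV$ partial sums, and Step 3 costs $\lesssim\Lambda p^{d+1}V$.

The pieces and jumps of one univariate factor are obtained from its divided difference table with $\lesssim p^3$ operations. Counting the functions by their lower corners in Lemma 12 gives $N\lesssim V$. Since $d\ge2$, this work is also within the bound.

For general $\theta$ and $\eta$, replace the factors by their piecewise derivatives. In $W^a_u$, the exponents $p-j$ become $p-\eta_\delta-j$. In Step 2 we tabulate these and the exponents $p-\theta_\delta-j$. Negative exponents are dropped, and all bounds remain valid. ∎

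## 6. Pre-assembling costs

The trees and the vectors $\mathbf b_\delta(f)$ do not depend on $\mathcal F$, so they are computed once for a given discretization.

If the words are stored in prefix trees, one round in Proposition 3 is a single pass through $\lesssim pn$ letters. A factorization tree for $n$ functions therefore takes $\lesssim pn\log(2n)$ operations and comparisons. Since $n\lesssim p^d$, this is $\lesssim p^{d+1}\log p$ per element or macro-element. The trees of Section 5 take $\lesssim Np\log p$ in total, once the supports are grouped. Sorting the vertices and the other index handling in Section 5 are not part of the arithmetic count.

In Corollary 6 and Theorem 8, each vector $\mathbf b_\delta(f)$ is obtained by $\lesssim p$ knot insertions, followed if necessary by $\lesssim p$ polynomial evaluations. This costs $\lesssim p^2$ per label and $\lesssim p^{d+2}$ per element or macro-element, which is below the assembling cost in Theorem 8. The vectors occupy $\lesssim p^{d+1}$ numbers, compared with $p^{2d}$ for a dense extraction operator.

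## 7. Conclusions

Dual compatibility was introduced to obtain linear independence and dual bases. We have shown that it also provides the structure needed for sum factorization, provided that the order of the directions may vary between functions. For dual-compatible systems, this gives the tensor-product cost per element for matrix-free application on every mesh, and the tensor-product assembling costs under the grading assumptions of Lemma 9. Without grading, the Gauss quadrature matrix can still be assembled with $O(p^{d+1}V\log^dV)$ operations.

These results concern the growth in $p$. The constant $\kappa_d$ is large and has not been optimized, and we report no timings. The algorithm of Section 5 works with monomials and jumps, and we make no claim about its stability in floating point arithmetic. We do not know whether its logarithmic factor can be removed.
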